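\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Optimal Condition for Robust Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the restricted isometry condition $\delta_{tr}<t/(4-t)$, with $t<4/3$, guarantees robust recovery of matrices of approximate rank $r$ by nuclear norm minimization. Earlier proofs combine several averaging identities and treat $t<1$ and $t\geq1$ separately. Ours uses one difference of two squares and an elementary rounding step. These yield an inequality that is affine in a parameter $\theta$, and the theorem follows at $\theta=3/4$. The error constants are no larger than those of Huang, Wang, Zhang and Wang, for both bounded noise and the Dantzig selector. The proof covers every order $tr>1$, integer or not. For $tr\leq1$ the assertion is false.
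\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{et} $\A:\R^{m\times n}\to\R^q$ be linear, and let $b=\A(X)+z$ be a noisy observation of a matrix $X$ that is close to having low rank. Following Recht, Fazel and Parrilo \cite{RFP}, one estimates $X$ by solving
\begin{equation}\label{eq:P}
\min_Y\ \|Y\|_*\quad\text{s.t.}\quad\|\A(Y)-b\|_2\leq\epsilon,
\end{equation}
where $\|Y\|_*$ is the sum of the singular values of $Y$. An alternative is the matrix Dantzig selector of Cand\`es and Plan \cite{CP},
\begin{equation}\label{eq:DS}
\min_Y\ \|Y\|_*\quad\text{s.t.}\quad\|\A^*(\A(Y)-b)\|\leq\epsilon,
\end{equation}
where $\A^*$ is the adjoint and $\|\cdot\|$ is the spectral norm. Guarantees for both programs are commonly expressed through the restricted isometry property (RIP).

\begin{definition}
For real $s>0$, the restricted isometry constant $\delta_s$ of $\A$ is the least $\delta\geq0$ such that
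\begin{equation}
(1-\delta)\|Y\|_F^2\leq\|\A(Y)\|_2^2\leq(1+\delta)\|Y\|_F^2
\end{equation}
whenever $\operatorname{rank}Y\leq\lceil s\rceil$.
\end{definition}

Conditions known to ensure recovery at rank $r$ include $\delta_{5r}<1/10$ \cite{RFP}, $\delta_{4r}<\sqrt2-1$ \cite{CP}, and $\delta_r<1/3$ for $r\geq2$ \cite{CZ13}. Cai and Zhang \cite{CZ14} found the sharp condition $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\geq4/3$. For sparse vectors and $t<4/3$ they conjectured the threshold $t/(4-t)$, and proved it when $t<1$ and $tr$ is even. Zhang and Li \cite{ZL} settled the conjecture. Huang, Wang, Zhang and Wang \cite{HWZW} adapted that argument to obtain the matrix theorem considered here. Recently, R.~Y.~Zhang \cite{RYZ} extended the threshold to the matrix LASSO, deriving the key inequality for $t<4/3$ from the same construction.

The construction is intricate. In the form given in \cite{HWZW}, it averages the leading part of the error over subsets and over pairs of disjoint subsets, and it uses three convex decompositions of the remainder. A sum of four averaged squares is then inserted into one identity for $t<1$ and into another for $t\geq1$. Each identity needs its own estimate and a check of the signs of its coefficients.

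We replace this construction by the following argument. The RIP controls $tr$ singular directions of the error at a time. Assign a fraction $\theta$ of them to the $r$ leading directions and the rest to the others. A single comparison gives inequality \eqref{eq:theta} below when $\theta tr$ is an integer in a suitable range. That inequality is affine in $\theta$, so it also holds between these values. At $\theta=3/4$ it is exactly the estimate needed. The restriction on $t$ expresses that the share $3tr/4$ must fit among $r$ directions.

Section \ref{sec:pre} contains the lemmas. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Assume $1\leq r\leq m\leq n$ and write $\delta=\delta_{tr}$. The singular values of $Y$ are $\sigma_1(Y)\geq\dots\geq\sigma_m(Y)$, and $Y^{(r)}$ is the sum of the first $r$ terms of its singular value decomposition. For a matrix $Z$, which will later be the recovery error, write this decomposition as
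\[
Z=\sum_{i=1}^m\sigma_iE_i,\qquad E_i=u_iv_i^\top .
\]
Its head and tail are $H=Z^{(r)}$ and $T=Z-H$. The $E_i$ are orthonormal, and a combination of $l$ of them has rank at most $l$.

Define the symmetric bilinear form
\[
B(Y,Y')=(1+\delta)\langle Y,Y'\rangle-\langle\A Y,\A Y'\rangle,
\]
and put $B(Y)=B(Y,Y)$. The RIP says that
\begin{equation}\label{eq:B}
0\leq B(Y)\leq2\delta\|Y\|_F^2\quad\text{if }\operatorname{rank}Y\leq\lceil tr\rceil .
\end{equation}

Apart from basic norm inequalities, the only result we quote is the following classical one.

\begin{lemma}[Mirsky \cite{Mir}; see also {\cite[Lemma 1]{OMFH}}]\label{le:mirsky}
For all $X,Z\in\R^{m\times n}$,
\[
\sum_{i=1}^m|\sigma_i(X)-\sigma_i(Z)|\leq\|X-Z\|_* .
\]
\end{lemma}

The next lemma is the simplest case of the pipage rounding of Ageev and Sviridenko \cite{AS}. For affine functions it plays the role of the polytope lemma of \cite{CZ14,XX}. We write $e_i$ for the coordinate vectors.

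\begin{lemma}\label{le:round}
Let $f:[0,1]^d\to\R$ be convex on every segment parallel to some $e_i-e_j$. For each $x\in[0,1]^d$ there is $x'\in[0,1]^d$ with $\lceil\sum_ix_i\rceil$ nonzero entries and $f(x')\geq f(x)$.
\end{lemma}

\begin{proof}
Suppose two entries $x_i,x_j$ lie in $(0,1)$. The line through $x$ parallel to $e_i-e_j$ meets the cube in a segment, and $f\geq f(x)$ at one of its endpoints. Moving there preserves the sum of the entries and reduces the number of fractional entries. Repeat until at most one fractional entry is left.
\end{proof}

The main step is the following estimate.

\begin{lemma}\label{le:key}
Let $1/r<t\leq4/3$, and let $\alpha>0$ satisfy $\|T\|\leq\alpha$ and $\|T\|_*\leq r\alpha$. Then
\begin{equation}\label{eq:key}
B(H,Z)\leq\frac{\delta}{t}\left(3\|H\|_F^2+r\alpha^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Since $Z=H+T$, the claim is the case $\theta=3/4$ of
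\begin{multline}\label{eq:theta}
(2\theta-1)B(H)+2(1-\theta)B(H,T)\\
\leq\frac{2\delta}{t}\left[\theta\|H\|_F^2+(1-\theta)r\alpha^2\right].
\end{multline}

\emph{Step 1: \eqref{eq:theta} holds if $1/2\leq\theta\leq1$ and $a=\theta tr$ is an integer not exceeding $r$.}
For weights $x=(x_i)_{i\leq r}$ and $y=(y_j)_{j>r}$ with entries in $[0,1]$, put
\[
U=\sum_{i\leq r}x_i\sigma_iE_i,\qquad V=\alpha\sum_{j>r}y_jE_j,
\]
and define
\begin{align*}
f(x,y)={}&B(U+V)-B\Big(\frac{1-\theta}{\theta}U-V\Big)\\
&-2\delta\Big(\sum_{i\leq r}x_i\sigma_i^2+\alpha^2\sum_{j>r}y_j\Big).
\end{align*}
The last bracket is at least $\|U+V\|_F^2$. Hence, by \eqref{eq:B}, $f(x,y)\leq0$ whenever $x$ and $y$ together have at most $\lceil tr\rceil$ nonzero entries.

In the first line of $f$ the term $B(V)$ cancels, leaving
\begin{equation}\label{eq:expand}
\frac{2\theta-1}{\theta^2}B(U)+\frac2\theta B(U,V).
\end{equation}
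So $f$ is affine in $y$. It is convex in $x$ along each $e_i-e_j$, because $\theta\geq1/2$ and $B(\sigma_iE_i-\sigma_jE_j)\geq0$. Here we used \eqref{eq:B} with $\lceil tr\rceil\geq2$.

Now take
\[
x_i=\theta t,\qquad y_j=(1-\theta)t\,\sigma_j/\alpha .
\]
These weights lie in $[0,1]$, since $(1-\theta)t\leq\theta t=a/r\leq1$. They satisfy $\sum x_i=a$ and $\sum y_j\leq(1-\theta)tr=tr-a$. Apply Lemma \ref{le:round} to $x$ and then to $y$. Without decreasing $f$, we reach a point with at most $a+\lceil tr-a\rceil=\lceil tr\rceil$ nonzero entries. Therefore $f\leq0$ at the starting point. There $U=\theta tH$ and $V=(1-\theta)tT$, so substituting in \eqref{eq:expand} and dividing by $t^2$ gives \eqref{eq:theta}.

\emph{Step 2: interpolation.}
If $k=tr$ is an integer, then $k\geq2$ and $t\leq4/3$ give
\[
\lceil k/2\rceil\leq(k+1)/2\leq3k/4\leq\min\{k,r\}.
\]
Step 1 applies with $a=\lceil k/2\rceil$ and with $a=\min\{k,r\}$, and $3/4$ lies between the two values $\theta=a/k$. Both sides of \eqref{eq:theta} are affine in $\theta$, so it holds at $\theta=3/4$.

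If $tr$ is not an integer, raise $t$ to $\min\{\lceil tr\rceil/r,\,4/3\}$. This leaves $\delta$ and $B$ unchanged and only strengthens \eqref{eq:key}. Now either $tr$ is an integer, or $t=4/3$ and Step 1 applies with $\theta=3/4$ and $a=r$.
\end{proof}

\begin{remark}
For integer $tr$, estimate \eqref{eq:key} is implicit in \cite{ZL,HWZW}; compare \cite[Lemma 38]{RYZ}. Cancelling the quadratic term of the tail by a difference of squares goes back to Cai and Zhang \cite{CZ14}. The particular difference in $f$ corresponds, up to scaling, to one bracket of the quantity $\Delta_{a,b}$ that \cite{HWZW} adapts from \cite{ZL}. What is new is to apply it to $B$, whose nonnegativity at rank two lets convexity replace the averaging identities, and then to interpolate in $\theta$.
\end{remark}

For program \eqref{eq:P} we also need a bound on $\|\A H\|_2$.

\begin{lemma}\label{le:upper}
With $s=\min\{t,1\}$, we have $s\|\A H\|_2^2\leq(1+\delta)\|H\|_F^2$.
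\end{lemma}

\begin{proof}
With $U$ as above, the function $\|\A U\|_2^2-(1+\delta)\sum_ix_i\sigma_i^2$ of $x\in[0,1]^r$ is convex. It is nonpositive when $x$ has at most $\lceil tr\rceil$ nonzero entries. By Lemma \ref{le:round} it is nonpositive at $x=(s,\dots,s)$, which is the claim.
\end{proof}

For comparison only, we record the constants in the main theorem of \cite{HWZW}. Put $\gamma=t/(4-t)-\delta$ and $\kappa=\max\{t,\sqrt t\}/(4-t)$. That theorem asserts \eqref{eq:main1} and \eqref{eq:main2} below with $c_1,c_2,c_3$ replaced by
\begin{gather*}
C_1=\frac{2\sqrt{2(1+\delta)}\,\kappa}{\gamma},\qquad
C_3=\frac{2\sqrt{2r}\,\kappa}{\gamma},\\
C_2=\frac{2\sqrt2}{\sqrt r}\left(\frac14+\frac{2\delta+\sqrt{\delta(4-t)\gamma}}{\gamma}\right).
\end{gather*}

\section{Main results}\label{sec:main}

\begin{theorem}\label{th:main}
Let $0<t<4/3$ and $tr>1$. Suppose that $\delta=\delta_{tr}<t/(4-t)$, so that $D=t-(4-t)\delta>0$. Let $X\in\R^{m\times n}$ be arbitrary and $b=\A(X)+z$.

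If $\|z\|_2\leq\epsilon$, every solution $X^*$ of \eqref{eq:P} satisfies
\begin{equation}\label{eq:main1}
\|X-X^*\|_F\leq c_1\epsilon+c_2\|X-X^{(r)}\|_* .
\end{equation}
If $\|\A^*(z)\|\leq\epsilon$, every solution $X^\circ$ of \eqref{eq:DS} satisfies
\begin{equation}\label{eq:main2}
\|X-X^\circ\|_F\leq c_3\epsilon+c_2\|X-X^{(r)}\|_* .
\end{equation}
The constants are
\begin{gather*}
c_1=\frac{2\sqrt{2(1+\delta)}\max\{t,\sqrt t\}}{D},\qquad
c_3=\frac{2t\sqrt{2r}}{D},\\
c_2=\frac{2\sqrt2}{\sqrt r}\left(\frac14+\frac{2\delta+\sqrt{\delta D}}{D}\right).
\end{gather*}
\end{theorem}

\begin{remark}
Since $D=(4-t)\gamma$, we have $c_1=C_1$, $c_2\leq C_2$ and $c_3\leq C_3$. Thus Theorem \ref{th:main} gives both bounds of \cite{HWZW}. The small gains in the constants come only from the final bookkeeping.
\end{remark}

Taking $\epsilon=0$ and $X=X^{(r)}$ gives exact recovery.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:main}, every $X$ of rank at most $r$ is the unique minimizer of $\|Y\|_*$ subject to $\A(Y)=\A(X)$.
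\end{corollary}

\begin{remark}
The hypothesis $tr>1$ is tacit in \cite{HWZW}, where the proof writes $tr$ as a sum of two positive integers. It cannot be dropped, because the RIP of order one does not suffice, as noted in \cite{CZ13}. For an example with $m\geq2$, let $\A(Y)$ list $Y_{11}-Y_{22}$, $Y_{12}+Y_{21}$ and all entries outside the leading $2\times2$ block. Then
\[
\|\A Y\|_2^2=\|Y\|_F^2-2(Y_{11}Y_{22}-Y_{12}Y_{21}),
\]
so $\delta_1=0$. Yet the rank-one matrices $e_1e_1^\top$ and $-e_2e_2^\top$ have the same image.
\end{remark}

For completeness we include the known fact that the threshold is sharp. The example follows \cite{CZ13,CZ14,HWZW}.

\begin{theorem}\label{th:sharp}
Let $0<t<4/3$ and $2r\leq m$. There is a linear map $\A$ with
\[
\delta_{tr}\leq\frac{t}{4-t}+\frac{\lceil tr\rceil-tr}{r}
\]
that takes the same value at two distinct matrices of rank $r$.
\end{theorem}

\section{Proofs of main results}\label{sec:proofs}

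Given Lemma \ref{le:key}, the remaining steps are the usual ones \cite{CZ14,HWZW}. The use of Mirsky's inequality follows Oymak, Mohan, Fazel and Hassibi \cite{OMFH}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $Z$ be $X-X^*$ or $X-X^\circ$. We may assume $Z\neq0$. Put
\[
h=\|H\|_F,\qquad\eta=\|X-X^{(r)}\|_*/\sqrt r .
\]
As $X$ is feasible, $\|X\|_*\geq\|X-Z\|_*$. Lemma \ref{le:mirsky} then gives
\begin{align*}
\|X\|_*&\geq\sum_{i\leq r}(\sigma_i(X)-\sigma_i)+\sum_{i>r}(\sigma_i-\sigma_i(X))\\
&=\|X\|_*-2\sqrt r\,\eta-\|H\|_*+\|T\|_* .
\end{align*}
Since $r\|T\|\leq\|H\|_*\leq\sqrt r\,h$, we obtain
\begin{equation}\label{eq:tail}
\|T\|\leq h/\sqrt r,\qquad\|T\|_*\leq\sqrt r\,(h+2\eta).
\end{equation}
So Lemma \ref{le:key} applies with $\alpha=(h+2\eta)/\sqrt r$. Inserting $B(H,Z)=(1+\delta)h^2-\langle\A H,\A Z\rangle$ into \eqref{eq:key} yields
\begin{equation}\label{eq:quad}
Dh^2\leq t\langle\A H,\A Z\rangle+4\delta\eta h+4\delta\eta^2 .
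\end{equation}

Next we show that $t\langle\A H,\A Z\rangle\leq\nu h$ for a suitable $\nu$. For \eqref{eq:P}, feasibility of $X$ and $X^*$ gives $\|\A Z\|_2\leq2\epsilon$. By Cauchy--Schwarz and Lemma \ref{le:upper}, we may take
\[
\nu=2\epsilon\sqrt{1+\delta}\,\max\{t,\sqrt t\}.
\]
For \eqref{eq:DS}, feasibility gives $\|\A^*\A Z\|\leq2\epsilon$. Hence $\langle\A H,\A Z\rangle\leq2\epsilon\|H\|_*$, and we may take $\nu=2\epsilon t\sqrt r$.

For $p,w\geq0$, the inequality $Dh^2\leq ph+w$ implies $h\leq p/D+\sqrt{w/D}$. Thus \eqref{eq:quad} gives
\[
h\leq\frac{\nu+2\eta\,(2\delta+\sqrt{\delta D})}{D}.
\]
Finally, by \eqref{eq:tail},
\[
\|Z\|_F^2\leq h^2+\|T\|\,\|T\|_*\leq2h^2+2h\eta\leq2(h+\eta/2)^2 .
\]
The last two displays give \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $Y_1=\sum_{i\leq r}e_ie_i^\top$, $Y_2=-\sum_{r<i\leq2r}e_ie_i^\top$ and $E=(Y_1-Y_2)/\sqrt{2r}$, so that $\|E\|_F=1$. Define
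\[
\A(Y)=\frac{2}{\sqrt{4-t}}\operatorname{vec}\big(Y-\langle Y,E\rangle E\big).
\]
Then $\A Y_1=\A Y_2$. If $\|Y\|_F=1$ and $\operatorname{rank}Y\leq\lceil tr\rceil$, then
\[
\langle Y,E\rangle^2\leq\|Y\|_*^2\|E\|^2\leq\frac{\lceil tr\rceil}{2r}.
\]
Since $\|\A Y\|_2^2-1=(t-4\langle Y,E\rangle^2)/(4-t)$, it follows that
\[
\big|\|\A Y\|_2^2-1\big|\leq\frac{t}{4-t}+\frac{2(\lceil tr\rceil-tr)}{(4-t)r}.
\]
As $4-t>2$, this proves the bound on $\delta_{tr}$.
\end{proof}

\section{Conclusion}\label{sec:con}

Robust recovery under $\delta_{tr}<t/(4-t)$ follows from the single inequality \eqref{eq:theta}, which is proved by rounding and evaluated at $\theta=3/4$. The same argument serves on both sides of $t=1$, for odd and even orders, and for both noise models. It also applies to sparse vectors: take the $\sigma_i$ to be the sorted magnitudes of the entries and the $E_i$ to be signed coordinate vectors. In that setting it gives a short proof of the conjecture of Cai and Zhang, first established in \cite{ZL}.

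\end{document}
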